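# Discrete Optimal Control of Analytic Interconnected Mechanical Systems Converges for Almost Every Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study point-to-point optimal control of underactuated mechanical systems discretized by a variational integrator, with the terminal state imposed exactly. The system is real analytic, the cost is quadratic in the control, and trajectories of bounded control effort are assumed to stay bounded. For every initial state, every horizon and almost every reachable target, we prove that the discrete problem has a solution for all small time steps, that its solutions satisfy the multiplier equations in normal form, and that its optimal cost converges to the true one at an algebraic rate, which may depend on the target. No normality, coercivity or controllability hypothesis is made. For kinetic-minus-potential Lagrangians with one unactuated degree of freedom, or satisfying a second-order spanning condition, almost every reachable target has a unique, nonsingular optimal control, and the cost error is of first order. The ball and beam system shows that exceptional targets exist.

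## I. INTRODUCTION

To compute the cheapest transfer of a mechanical system between two states, one usually replaces the dynamics by a difference scheme and solves the resulting nonlinear program. In discrete mechanics and optimal control, the scheme is a variational integrator ([2], [3]). Nair and Banavar [1] applied this method to interconnected systems, in which only one factor of the configuration space is actuated. They derived multiplier equations for discrete optimal trajectories and left open whether such trajectories exist. Two further questions arise. Their equations give the cost a nonzero multiplier, which needs justification, and the discrete optimum should approximate the continuous one.

All three questions are obstructed by singular minimizers, that is, optimal trajectories along which the linearized system is uncontrollable. Near such a trajectory, no small change of control may be able to repair the discretization error. Existing convergence theorems assume a smooth solution with coercive second variation ([3], [4], [5]), or relax the terminal constraint ([6]). For the link between abnormality and gaps in the optimal cost, see [7]. In the presence of drift, the optimal cost can even be a discontinuous function of the target ([8], [9]).

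Building on [10] and [11], Barilari and Boarotto [12] proved that the optimal cost is smooth on an open dense subset of the interior of the reachable set. That result gives no bound on the measure of the remaining targets. Singular minimizers are understood for generic control-affine systems [13], but this says nothing about a given mechanical model. Whether their endpoints form a null set is the minimizing Sard problem (see [14]).

Our main contribution is to answer the three questions for almost every target, for any degree of underactuation, without solving the Sard problem. We show that the bad targets form porous sets with respect to metrics adapted both to the system and to the effort spent near the final time. The argument applies to analytic control-affine systems in general. It uses the rescaling of vector fields from [15], its two-parameter form in [16], and nilpotent approximation [17]. Related density estimates for semigroups in Carnot groups appear in [18]. We also prove the minimizing Sard property for two classes of mechanical systems. The corank-one part of that proof is a counterpart, with drift, of a sub-Riemannian result of Rifford [14].

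Sections II and III describe the integrators and the systems. Section IV states the results. Sections V and VI treat the two examples of [1], and Section VII concludes. The proofs are in the appendix.

## II. VARIATIONAL INTEGRATORS FOR LIE GROUPS

Let $G$ be a connected matrix Lie group of dimension $n$. Put $M=G\times\mathfrak g^*$ and $d=2n$. Distance and volume on $M$ refer to any fixed Riemannian metric.

Let $\mathcal L(g,\xi)$ be a real-analytic Lagrangian whose Legendre transform $\mu=D_\xi\mathcal L$ is a diffeomorphism. With $H$ the Hamiltonian, the free motion is the flow $\varphi_t$ of the analytic vector field $X$ given by
$$\dot g=g\,D_\mu H,\qquad \dot\mu=\mathrm{ad}^*_{D_\mu H}\,\mu-T_e^*L_g\cdot D_gH .$$

A discrete Lagrangian $\mathcal L_d(g,f)$ defines a step $(g,\mu)\mapsto(gf,\mu')$ through
$$\mu=-T_e^*L_g\cdot D_g\mathcal L_d+\mathrm{Ad}^*_{f^{-1}}\mu',\qquad \mu'=T_e^*L_f\cdot D_f\mathcal L_d .$$
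The examples of [1] use $\mathcal L_d(g,f)=h\mathcal L(g,h^{-1}\log f)$. Writing $f=\exp(h\xi)$ and applying the implicit function theorem at $h=0$ gives the principal solution $\Phi_h$ of these equations. It is smooth in $(h,z)$ on a neighbourhood of $\{0\}\times M$, and
$$\Phi_0=\mathrm{id},\qquad \partial_h\Phi_h|_{h=0}=X. \tag{1}$$
We always use this branch. Any other integrator with these properties may be substituted.

## III. INTERCONNECTED MECHANICAL SYSTEMS

Let $G=G_a\times G_u$, with forces acting on $G_a$ only. Identify $\mathfrak g_a^*$ with $\mathbb R^m$ and put $Y_i=\partial/\partial\mu_{a,i}$. The controlled system is
$$\dot z=X(z)+\sum_{i=1}^m u_iY_i(z),\qquad z(0)=x. \tag{2}$$
Let $K_b(g,\mu_a,\mu_u)=(g,\mu_a+b,\mu_u)$. With trapezoidal forces, the discrete Hamilton equations of [1] become
$$z_{k+1}=K_{hu_{k+1}/2}\circ\Phi_h\circ K_{hu_k/2}(z_k),\qquad z_0=x. \tag{3}$$

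## IV. DISCRETE OPTIMAL CONTROL PROBLEM

Fix $x\in M$, a horizon $T>0$ and a smooth running cost $\ell\ge0$. For $u\in L^2(0,T;\mathbb R^m)$, let $z_u$ solve (2), and put
$$E(u)=z_u(T),\qquad J(u)=\int_0^T\Big(\tfrac12|u|^2+\ell(z_u)\Big)dt,\qquad V(y)=\inf_{E(u)=y}J(u).$$
A target $y$ is *reachable* if $V(y)<\infty$. The *corank* of $u$ is the codimension of the image of $dE(u)$, and $u$ is *singular* if its corank is positive.

Let $h=T/N$ and $I_k=[kh-h/2,kh+h/2]\cap[0,T]$. We identify $(u_0,\dots,u_N)$ with the function equal to $u_k$ on $I_k$. For trajectories of (3), put
$$E_h(u)=z_N,\qquad J_h(u)=\sum_{k=0}^N|I_k|\Big(\tfrac12|u_k|^2+\ell(z_k)\Big),\qquad V_h(y)=\inf_{E_h(u)=y}J_h(u). \tag{4}$$
Unlike [1], we charge for $u_N$, which would otherwise be a free terminal impulse.

**Key Assumption.** For each $R$, the solutions of (2) with $\|u\|_{L^2}\le R$ exist on $[0,T]$ and stay in a compact set.

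Consider a Lagrangian of the form
$$\mathcal L(g,\xi)=\tfrac12\langle\mathbb I(g)\xi,\xi\rangle-P(g),\qquad \mathbb I(g)>0. \tag{5}$$
The assumption holds if the kinetic metric is complete and both $dP$ and the actuator covectors are bounded in that metric. Indeed, the speed then grows at rate at most $C(1+|u|)$.

### Existence, normality and convergence

**Theorem 1.** *Let the Key Assumption hold for the analytic system (2). For almost every reachable $y$ there are $\alpha>0$ and $N_0$ such that, for all $N\ge N_0$:*

1. *Problem (4) has a minimizer.*
2. *At every minimizer $dE_h$ is onto, so the Lagrange multiplier equations hold with cost multiplier one.*
3. $|V_h(y)-V(y)|\le h^\alpha$.

*For these $y$, every sequence of discrete minimizers with $h\to0$ has a subsequence converging strongly in $L^2$ to a minimizer of the continuous problem. For every unreachable $y$, $V_h(y)\to\infty$.*

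If the strong accessibility rank condition holds at $x$, the reachable set has nonempty interior. Otherwise it is null, and only the last assertion has content.

**Theorem 2.** *In addition, let $\mathcal L$ have the form (5), and suppose that one of the following holds:*

*(a) $\dim G_u=1$;*

*(b) at some point, the fields $Y_i$ and $[Y_i,[Y_j,X]]$ span the vertical space $\{0\}\times\mathfrak g^*$.*

*Then the endpoints of singular minimizers form a null set. For almost every reachable $y$, the continuous minimizer is unique, smooth and nonsingular, its second variation is coercive on $\ker dE$, and $|V_h(y)-V(y)|=O(h)$.*

Condition (b) says that the input vector fields and their pairwise symmetric products [20] span the tangent space at one configuration.

### Stability of the optimal cost

Theorem 1 rests on a statement that does not mention any scheme. For $\sigma>0$, put
$$V^-_\sigma(y)=\inf\{J(u):\operatorname{dist}(E(u),y)\le\sigma\}.$$
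Let $V^+_\sigma(y)$ be the infimum of the numbers $c$ with the following property: every continuous map $\tilde E:\{J\le c\}\to M$ that is uniformly within $\sigma$ of $E$ takes the value $y$.

Thus $V_\sigma^-$ is the cost when errors of size $\sigma$ help, and $V^+_\sigma$ is the cost when they hinder. We have $V^-_\sigma\le V\le V^+_\sigma$, and both bounds tighten as $\sigma$ decreases.

**Theorem 3.** *Let $X,Y_1,\dots,Y_m$ be any analytic vector fields on a connected analytic manifold, and let (2) satisfy the Key Assumption. For almost every reachable $y$ there is $\alpha>0$ such that*
$$V^+_\sigma(y)-V^-_\sigma(y)\le\sigma^\alpha\qquad\text{for all small }\sigma.$$
*In particular, $V$ is finite near $y$ and $|V(y')-V(y)|\le C\operatorname{dist}(y',y)^\alpha$ for $y'$ near $y$.*

## V. EXAMPLE: Ball and Beam System

Let $\theta$ be the actuated beam angle, $\xi$ the position of the ball and $\gamma$ the gravitational acceleration. Then
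$$\mathcal L=\tfrac12(I_r+m_b\xi^2)\dot\theta^2+\tfrac12m_b\dot\xi^2-m_b\gamma\xi\sin\theta .$$
The kinetic metric is complete, $|d\theta|^2\le1/I_r$ and $|dP|^2\le m_b\gamma^2$. Hence Theorems 1 and 2 apply. We show, with $\ell=0$, that "almost every" cannot be replaced by "every".

The unactuated part of the scheme in [1] is
$$\mu_{u,k+1}=\mu_{u,k}+\frac{m_b}h\,\xi_k\,\Delta\theta_k^2-m_b\gamma h\sin\theta_k,\qquad \xi_{k+1}=\xi_k+\frac h{m_b}\mu_{u,k+1}. \tag{6}$$
Take $\theta_0=\pi/2$, $\mu_{u,0}=0$ and $\xi_0>\gamma T^2$. By induction, every discrete trajectory satisfies
$$\mu_{u,k}\ge-m_b\gamma kh,\qquad \xi_k\ge\xi_0-\tfrac12\gamma h^2k(k+1)>0 .$$
Therefore $\mu_{u,N}=-m_b\gamma T$ forces $\Delta\theta_k=0$ for all $k$, and then
$$\xi_N=\xi_0-\tfrac12\gamma T(T+h). \tag{7}$$

**Case 1: existence fails.** Let $\mu_{a,0}=0$, and let $y$ be the state reached by free fall along the vertical beam. Then $V(y)=0$. At $y$ we have $\mu_u=-m_b\gamma T$ and $\xi=\xi_0-\gamma T^2/2$, which contradicts (7). The discrete problem is infeasible for every $N$.

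**Case 2: normality fails.** Let $\mu_{a,0}\ne0$ and $N\ge2$. Take the target with $\theta=\pi/2$, $\mu_a=0$, $\mu_u=-m_b\gamma T$ and $\xi$ given by (7). The only feasible control is $u_0=-2\mu_{a,0}/h$, $u_1=\dots=u_N=0$, so it is optimal.

Along this trajectory, the linearization of (6) does not involve $\theta$. Any variation of $\theta_1,\dots,\theta_{N-1}$ therefore gives, through the actuated equations, an element of $\ker dE_h$. If $\delta\theta_1\ne0$, then $\delta u_0\neq0$ and $\delta J_h\ne0$. So the multiplier equations in normal form have no solution at this minimizer.

## VI. EXAMPLE: Inverted Pendulum on a Cart

Here the cart position $\xi$ is actuated, and
$$\mathcal L=\tfrac12(m_b+m_c)\dot\xi^2+\tfrac12m_bl^2\dot\theta^2-m_bl\dot\xi\dot\theta\cos\theta-m_b\gamma l\cos\theta .$$
The coefficients depend only on the compact variable $\theta$. Hence the Key Assumption holds, and Theorem 2(a) applies. For the same reason, Theorem 1 applies to a cart carrying a chain with any number of links.

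The particular target simulated in [1], the upright equilibrium with $\ell=0$, can be treated directly. Write $V^{(T)}$ to show the horizon. Arriving at a time $T'<T$ and then waiting gives a nonsingular control, because the linearization at this equilibrium is controllable. By (8), (F) and (13) in the appendix,
$$V^{(T)}(y)\le\liminf_{h\to0}V_h(y)\le\limsup_{h\to0}V_h(y)\le V^{(T')}(y).$$
Since $V^{(T)}(y)$ is monotone in $T$, the discrete cost converges for all but countably many horizons.

## VII. CONCLUSION

For analytic systems satisfying the Key Assumption, discrete optimal control with quadratic control cost and an exact terminal constraint is solvable, normal and convergent for almost every reachable target. The ball and beam shows that a null set must be excluded.

The results concern global minimizers, without state or control constraints. The exponent in Theorem 1 is not explicit. We have not proved first-order convergence, or the minimizing Sard property, for mechanical systems outside the two classes of Theorem 2.

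## APPENDIX

Parts A–D use only the hypotheses of Theorem 3.

### A. Standard facts

The maps $E$ and $J$ are smooth on $L^2$, and weak convergence of controls implies uniform convergence of trajectories [8]. Weak compactness then gives the following.

**(F)** If $J(u_j)$ is bounded and $E(u_j)\to y$, a subsequence converges weakly to some $u$ with $E(u)=y$ and $J(u)\le\liminf J(u_j)$. If also $\limsup J(u_j)\le V(y)$, then $u$ is a minimizer and the convergence is strong.

In particular, minimizers exist for reachable targets, $V$ is lower semicontinuous, and $V_\sigma^-(y)\to V(y)$ for every $y$.

**(B)** Let $F$ be continuous on the closed ball $\bar B(c,a)\subset\mathbb R^d$, with $|F(\omega)-\omega|\le a'<a$. Then the image of $F$ contains $\bar B(c,a-a')$.

This is Brouwer's theorem applied to $\omega\mapsto\omega-F(\omega)+y$. If $u$ is nonsingular, applying (B) to a smooth local right inverse of $E$ gives
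$$V^+_\sigma(E(u))\le J(u)+C\sigma\qquad\text{for small }\sigma. \tag{8}$$

We also use two classical theorems [19, Chapters 5 and 8].

- *Nagano's theorem.* The orbits of a family of analytic vector fields are immersed submanifolds whose tangent spaces are spanned by the iterated brackets of the family.
- *Krener's theorem.* For a bracket-generating family on a $k$-dimensional manifold and any initial point, there are $k$ fields of the family such that the endpoint of their successive flows, as a function of the $k$ durations, is a local diffeomorphism at some positive durations. The sum of these durations can be required to be smaller than any given positive number.

### B. A two-parameter family of metrics

Call the fields $\mathrm{ad}_X^jY_i$, $j\ge0$, *letters*. A *bracket* is a letter or an iterated Lie bracket of letters. Its *degree* is $(w,\nu)$, where $\nu$ is the number of letters and $w$ is the sum of $1+2j$ over those letters. Degrees are ordered lexicographically. Note that $1\le\nu\le w$.

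Suppose first that the brackets span the tangent space at no point. By Nagano's theorem, the orbit of $(0,x)$ under $\partial_t+X$ and the $Y_i$ has dimension at most $d$. It is transverse to $\{t=T\}$, so the reachable set is null and Theorem 3 is trivial.

Otherwise, go through the brackets in order of degree. Keep a bracket if, at some point, it and all those already kept are linearly independent. By analyticity this produces $d$ brackets $Z_1,\dots,Z_d$, with degrees $(w_k,\nu_k)$. They form a frame on an open set $M_0$ whose complement is null. On $M_0$, every bracket $B$ is a combination, with analytic coefficients, of those $Z_k$ whose degree does not exceed that of $B$.

Let $s=\max w_k$. We use parameters
$$0<\lambda\le1,\qquad r=\kappa\lambda^s,\qquad 0<\kappa\le1 .$$
They will describe controls of $L^2$ norm $\lambda$ acting for a time $r^2$. For a bracket of degree $(w,\nu)$, put $\varepsilon_B=r^w\lambda^\nu$, and write $\varepsilon_k$ for $\varepsilon_{Z_k}$. If $(w,\nu)\ge(w_k,\nu_k)$, then
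$$\varepsilon_B/\varepsilon_k=\kappa^{\,w-w_k}\,\lambda^{\,s(w-w_k)+\nu-\nu_k} \tag{9}$$
is a monomial with nonnegative exponents.

Give $M_0$ the Riemannian metric in which the fields $\varepsilon_kZ_k$ are orthonormal. Denote its distance by $\rho_{r,\lambda}$ and its open balls by $B_{r,\lambda}(z,R)$. We have $r^{s+1}\le\varepsilon_k\le r$. Moreover, for $L\ge1$,
$$r'\le r/L,\quad\lambda'\le\lambda\quad\Longrightarrow\quad\rho_{r',\lambda'}\ge L\,\rho_{r,\lambda}. \tag{10}$$
Finally, define
$$\Theta_z(c)=\exp\Big(\sum_kc_k\varepsilon_kZ_k\Big)z,\qquad F_i(\tau)=\lambda r\,\varphi_{r^2\tau}^*Y_i\quad(-1\le\tau\le0).$$

**Lemma 1.** *Let $z$ range over a compact subset of $M_0$. The following hold for small $\kappa$, uniformly in $z$ and $\lambda$.*

*(i) On any fixed ball of $\mathbb R^d$, $\Theta_z$ is an embedding. The pullbacks of $\varepsilon_BB$, for each bracket $B$, and of $F_i(\tau)$ extend smoothly in all variables to $\kappa=0$ and $\lambda=0$.*

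*(ii) At $\kappa=0$, the pullbacks of the $\varepsilon_kZ_k$ form a left-invariant frame for a nilpotent group law on $\mathbb R^d$. The pullback of $F_i(\tau)$ becomes $\sum_{j<s}\tau^j\hat W_{ij}/j!$, where the $\hat W_{ij}$ are left-invariant and generate the Lie algebra.*

*(iii) The fields $F_i(\tau)$ have bounded length in the metric $\rho_{r,\lambda}$. For each fixed $R>0$, the volume of $B_{r,\lambda}(z,R)$ lies between two positive multiples of $\prod_k\varepsilon_k$.*

**Proof.** By (9), the coefficients of $\varepsilon_BB$ in the frame $(\varepsilon_kZ_k)$ are smooth in the point and polynomial in $(\kappa,\lambda)$. This applies in particular to the structure functions of the frame, since $[Z_i,Z_j]$ is a bracket whose degree is the sum of the two degrees.

Taylor's formula gives
$$F_i(\tau)=\sum_{j<s}\frac{\tau^j}{j!}\,\lambda r^{1+2j}\,\mathrm{ad}_X^jY_i+\lambda r^{1+2s}\tau^sR_i(r^2\tau),$$
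with $R_i$ smooth. By (9), the coefficients of $F_i(\tau)$ in the frame are smooth and bounded, and those of the remainder vanish at $\kappa=0$. This proves the first claim of (iii).

The map $\Theta_z$ is the exponential chart of the fixed frame $(Z_k)$ composed with a small linear map. It is therefore an embedding, with Jacobian comparable to $\prod\varepsilon_k$.

Let $a(t)$ be the matrix of $\partial_c[\Theta_z(tc)]$ in the frame $(\varepsilon_kZ_k)$. The variational equation reads
$$\dot a=I-\Gamma a,\qquad a(0)=0,$$
where the columns of $\Gamma$ are the coefficients of $[\sum c_k\varepsilon_kZ_k,\varepsilon_jZ_j]$ at $\Theta_z(tc)$. Hence $a(1)$ extends smoothly to $\kappa=0$ and $\lambda=0$.

At $\kappa=0$ we have $\Theta_z\equiv z$, so the structure functions become constants. By (9), they vanish unless $w_k=w_i+w_j$. Thus $\Gamma$ is nilpotent and $a(1)=(I-e^{-\Gamma})/\Gamma$ is invertible. This proves (i).

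The limit frame has constant, nilpotent structure functions, and the formula for $a(1)$ identifies it with the left-invariant frame in exponential coordinates. Let $\hat W_{ij}$ be the limit of the rescaled letter $\mathrm{ad}_X^jY_i$. Each $Z_k$ is a bracket of letters with $j<s$, and this relation passes to the limit. This proves (ii).

The limit metrics are complete and depend continuously on $(z,\lambda)$ in a compact set. So for small $\kappa$, the ball $B_{r,\lambda}(z,R)$ lies between the images under $\Theta_z$ of two fixed Euclidean balls. The Jacobian estimate completes (iii). ∎

### C. Replacing the end of a control

The next lemma finds, near any endpoint and at every small scale, a ball of targets that can be reached despite errors and at almost no extra cost.

**Lemma 2.** *Fix $z_0\in M_0$ and $\Lambda\ge2$. There are a neighbourhood $U\Subset M_0$ of $z_0$ and constants $\kappa_0,\delta,R,C>0$ with the following property. Let $0<\lambda\le1$, $r\le\kappa_0\lambda^s$, $\sigma\le r^{s+2}$ and $y\in U$. Suppose that*
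$$J(u)\le\Lambda,\qquad\operatorname{dist}(E(u),y)\le\sigma,\qquad e:=\|u\|_{L^2(T-r^2,T)}\le\sqrt{2\Lambda}\,\lambda .$$
*Then $B_{r,\lambda}(y,R)$ contains a ball $B_{r,\lambda}(y',\delta)$ on which*
$$V^+_\sigma\le J(u)+\tfrac12(\lambda^2-e^2)+Cr^2. \tag{11}$$

**Proof.** *Step 1: the original control.* For $-1\le\tau\le0$, put
$$\zeta(\tau)=\varphi_{-r^2\tau}\big(z_u(T+r^2\tau)\big),\qquad v(\tau)=\frac r\lambda\,u(T+r^2\tau),\qquad z=\zeta(-1).$$
Then $\|v\|_{L^2}=e/\lambda$, $\zeta(0)=E(u)$ and
$$\zeta'=\sum_iv_i\,F_i(\tau)(\zeta). \tag{12}$$
The point $z$ depends only on the restriction of $u$ to $[0,T-r^2]$. The curve $\zeta$ stays within $O(r)$ of $y$, so Lemma 1(iii) bounds $\rho_{r,\lambda}(z,E(u))$ by a constant.

Since $\varepsilon_k\ge r^{s+1}$, points near $z_0$ at distance at most $\sigma$ are at $\rho_{r,\lambda}$-distance $O(r)$. Hence $\rho_{r,\lambda}(z,y)$ is bounded as well.

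*Step 2: a family of replacements.* Fix $\lambda_*\in[0,1]$. Consider (12) in the chart $\Theta_z$, at the limiting parameters $(z,\lambda,\kappa)=(z_0,\lambda_*,0)$. By Lemma 1(ii), the fields
$$\partial_\tau+\sum_iv_i\sum_{j<s}\frac{\tau^j}{j!}\hat W_{ij},\qquad|v|\le1,$$
are bracket generating on $\mathbb R\times\mathbb R^d$.

Apply Krener's theorem at $(-1,0)$, with total duration less than one. Keep the total duration fixed, and set $v=0$ afterwards. We obtain a ball $\bar B(c_*,3\delta_1)\subset\mathbb R^d$ and controls $v_\omega$, indexed by its points, with three properties: $|v_\omega|\le1$, the map $\omega\mapsto v_\omega$ is continuous into $L^2$, and $v_\omega$ steers the limit system from $0$ to $\omega$.

By Lemma 1(i), for $(z,\lambda,\kappa)$ near $(z_0,\lambda_*,0)$, the control $v_\omega$ steers (12), read in the chart, from $0$ to within $\delta_1$ of $\omega$. Finitely many such neighbourhoods cover $0\le\lambda\le1$. So for $U$ and $\kappa_0$ small, one of finitely many families applies in every case.

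*Step 3: robustness.* Let $u_\omega$ equal $u$ before time $T-r^2$, and let $u_\omega(T+r^2\tau)=(\lambda/r)v_\omega(\tau)$. Then $J(u_\omega)$ is at most the right side of (11), because $\ell$ is nonnegative and locally bounded.

Let $\tilde E$ be continuous and within $\sigma$ of $E$ on that sublevel set of $J$. For $\kappa_0$ small,
$$|\Theta_z^{-1}\tilde E(u_\omega)-\omega|\le\delta_1+O(r)\le2\delta_1 .$$
By (B), $\tilde E$ takes every value in $\Theta_z(B(c_*,\delta_1))$. This set does not depend on $\tilde E$, so (11) holds on it. By Lemma 1, it contains a $\rho_{r,\lambda}$-ball of fixed radius at bounded distance from $z$, and hence from $y$. ∎

### D. Proof of Theorem 3

Countably many pairs $(U,\Lambda)$ from Lemma 2 cover $M_0$ and all cost levels. It therefore suffices to treat $y\in U$ with $V(y)<\Lambda-1$.

Put $L=\max(2,2R/\delta)$ and $r_i=L^{-i}$. Let $0<\beta<1/s$ be a small number, to be fixed below. For a large integer $q$, put
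$$b=\lfloor\beta q\rfloor,\qquad\eta=4^{-b},\qquad\sigma_q=r_{2q}^{\,s+2},$$
and define
$$S_q=\{y\in U:\ V^-_{\sigma_q}(y)<\Lambda-1,\ \ V^+_{\sigma_q}(y)>V^-_{\sigma_q}(y)+3\eta\}.$$
We show that the outer measure of $S_q$ decays exponentially in $q$.

*Step 1: sorting the targets.* For each $y\in S_q$, choose $u_y$ with
$$\operatorname{dist}(E(u_y),y)\le\sigma_q,\qquad J(u_y)\le V^-_{\sigma_q}(y)+\eta .$$
For $q\le i\le2q$, let $e_i$ be the $L^2$ norm of $u_y$ on $[T-r_i^2,T]$. Let $\lambda_i$ be the largest of $1,2^{-1},\dots,2^{-b}$ that does not exceed $e_i$, or $2^{-b}$ if there is none. Then $\lambda_i$ is nonincreasing in $i$, and
$$e_i\le\sqrt{2\Lambda}\,\lambda_i,\qquad\lambda_i^2-e_i^2\le\eta .$$
The *type* of $y$ consists of the sequence $(\lambda_i)$ and the integer $j=\lfloor J(u_y)/\eta\rfloor$. Because the sequence is monotone, the number of types is at most
$$(\Lambda4^b+1)\binom{q+1+b}{b}\le C\exp(\psi(\beta)q),$$
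where $\psi(\beta)\to0$ as $\beta\to0$.

*Step 2: each type is porous.* Let $S\subset S_q$ consist of the points of one type. Write $\rho_i$ and $B_i$ for the distance and balls with parameters $(r_i,\lambda_i)$.

For large $q$ we have $r_i\le\kappa_0\lambda_i^s$ and $Cr_i^2\le\eta/2$. By Lemma 2, for every $y\in S$ and every $i$, the ball $B_i(y,R)$ contains a ball $B_i(y',\delta)$ on which
$$V^+_{\sigma_q}\le J(u_y)+\eta<(j+2)\eta .$$
On the other hand, every $\tilde y\in S$ satisfies
$$V^+_{\sigma_q}(\tilde y)>J(u_{\tilde y})+2\eta\ge(j+2)\eta.$$
So $B_i(y',\delta)$ does not meet $S$.

*Step 3: volume decay.* Let $\mathcal N_i=\{z:\rho_i(z,S)<R\}$. By (10),
$$\mathcal N_{i+1}\subset\{z:\rho_i(z,S)<R/L\}\subset\mathcal N_i .$$
Since $R/L\le\delta/2$, each ball $B_i(y',\delta/2)$ from Step 2 lies in $\mathcal N_i\setminus\mathcal N_{i+1}$.

Choose a maximal $2R$-separated subset of $S$ for $\rho_i$. The balls of radius $R$ about its points are disjoint, and those of radius $3R$ cover $\mathcal N_i$. By Lemma 1(iii), balls of radii $\delta/2$ and $3R$ have comparable volumes. Hence
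$$\operatorname{vol}\mathcal N_{i+1}\le(1-\vartheta)\operatorname{vol}\mathcal N_i,$$
with $\vartheta>0$ independent of $q$, $\beta$ and the type. The sets $\mathcal N_q$ lie in a fixed compact set, and $S\subset\mathcal N_{2q}$. So $S$ has outer measure at most $C\exp(-\vartheta q)$.

*Step 4: conclusion.* Fix $\beta$ with $\psi(\beta)<\vartheta/2$. Summing over types, $S_q$ has outer measure at most $C\exp(-\vartheta q/2)$. By the Borel–Cantelli lemma, almost every $y\in U$ belongs to only finitely many $S_q$.

Take such a $y$ with $V(y)<\Lambda-1$. For large $q$ and $\sigma_{q+1}<\sigma\le\sigma_q$,
$$V^+_\sigma(y)-V^-_\sigma(y)\le3\cdot4^{-\lfloor\beta q\rfloor}\le\sigma^\alpha$$
for a suitable $\alpha>0$, because $\sigma_q$ is a geometric sequence.

Finally, let $y'$ be close to $y$, and put $\sigma=C\operatorname{dist}(y,y')$ with $C\geq1$ a large constant. There is a homeomorphism $\chi$ of $M$, within $\sigma$ of the identity, with $\chi(y')=y$. Taking $\tilde E=\chi\circ E$ gives $V^-_\sigma(y)\le V(y')\le V^+_\sigma(y)$. This proves the Hölder estimate. ∎

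### E. Proof of Theorem 1

Let $u$ range over a bounded subset of $L^2$, and let $P_hu=(u_k)$ be its averages over the cells $I_k$. Put $A(t)=\int_0^tu$ and $X^b=K_b^*X$. The curve $\zeta=K_{-A(t)}z_u$ solves
$$\dot\zeta=X^{A(t)}(\zeta),\qquad\zeta(0)=x,\qquad E(u)=K_{A(T)}\zeta(T).$$
With $A_k=A(kh+h/2)$, the scheme (3) driven by $P_hu$ is equivalent to
$$\zeta_{k+1}=K_{-A_k}\Phi_hK_{A_k}\zeta_k,\qquad\zeta_0=x,\qquad z_N=K_{A(T)}\zeta_N .$$

By (1), the error committed in step $k$ is at most $Ch\big(h+\int_{kh}^{(k+1)h}|u|\big)$. Each step is $(1+Ch)$-Lipschitz on compact sets. By Gronwall's inequality, the discrete trajectory exists for small $h$ and $\operatorname{dist}(\zeta_k,\zeta(kh))\le Ch$. Consequently
$$\operatorname{dist}(E_h(P_hu),E(u))\le Ch,\qquad\operatorname{dist}(z_k,z_u(t))\le C\Big(h+\int_{I_k}|u|\Big)\quad(t\in I_k).$$
The second bound and Jensen's inequality give $J_h(P_hu)\le J(u)+Ch$. They also give $|J_h(u)-J(u)|\le Ch$ when $u=P_hu$.

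Take $\tilde E=E_h\circ P_h$ in the definition of $V^+$. For each $\Lambda$ we obtain a constant $C$ such that, for small $h$,
$$\begin{aligned}V_h(y)&\le V^+_{Ch}(y)+Ch&&\text{if }V^+_{Ch}(y)<\Lambda,\\ V^-_{Ch}(y)&\le V_h(y)+Ch&&\text{if }V_h(y)<\Lambda.\end{aligned} \tag{13}$$

Theorem 3 now gives feasibility and assertion 3, after decreasing $\alpha$. For small $h$, the set $\{J_h\le\Lambda\}$ is compact and $E_h$ is continuous on it, which gives assertion 1.

Each $E_h$ is a smooth map on an open subset of a finite-dimensional space. By Sard's theorem, almost every $y$ is a regular value of $E_{T/N}$ for all $N$. This gives assertion 2.

Discrete minimizers $u^h$ satisfy $E(u^h)\to y$ and $J(u^h)\to V(y)$, so (F) gives their subsequential convergence. Finally, if $V_h(y)$ is bounded along a sequence $h\to0$, then (F) shows that $y$ is reachable. ∎

### F. Endpoints of singular minimizers

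A control is *normal* if $dJ=p\cdot dE$ at that control for some covector $p$. Normal controls are given by $u_i=p(t)\cdot Y_i$ along the flow of the Hamiltonian
$$p\cdot X+\tfrac12\sum_i(p\cdot Y_i)^2-\ell,$$
with $p(T)=p$. They are parametrized smoothly by $p_0=p(0)$ in an open subset of $T_x^*M$. Put $\operatorname{Exp}(p_0)=E(u(p_0))$. By Sard's theorem, its critical values form a null set. By the chain rule, this set contains the endpoint of every normal singular control.

**Lemma 3.** *The endpoints of the singular minimizers $u$ that satisfy one of the following conditions form a null set.*

*(i) The corank of $u$ is one.*

*(ii) The form $p\cdot D^2E(u)$ has infinite rank for every $p\ne0$ with $p\cdot dE(u)=0$.*

**Proof.** Let $u_0$ be such a minimizer, of corank $k$. We may assume that it is not normal. Since $L^2$ is separable, it suffices to show that the minimizers of corank $k$ near $u_0$ have a null set of endpoints. This set is measurable, being a continuous image of a Borel set.

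Choose coordinates $y=(y',y'')\in\mathbb R^{d-k}\times\mathbb R^k$ in which $dE'(u_0)$ is onto and $dE''(u_0)=0$. As $u_0$ is not normal, $(E',J)$ is a submersion at $u_0$. So there are coordinates $(y',c,v)$ near $u_0$, ranging over a product of open balls, in which
$$J=c,\qquad E=(y',f(y',c,v)).$$
At a control of corank $k$ we have $\partial_cf=0$ and $\partial_vf=0$.

We shall find a direction with the following property. On each line in that direction, the endpoints split into at most two classes, and within each class
$$|y_1-y_2|\le C|c_1-c_2|^2, \tag{14}$$
where $c_1,c_2$ are the optimal costs. Divide the range of $c$ into $q$ equal parts. Each class is then covered by $q$ sets of diameter $O(q^{-2})$, so it has length zero. Fubini's theorem then proves the lemma.

*Case (i).* Fix $y'$. The set $I(c)=\{f(y',\tilde c,v):\tilde c<c\}$, with $v$ ranging over its ball, is an interval that increases with $c$. For a minimizer $(y',c,v)$, the value $t=f(y',c,v)$ lies in the closure of $I(c)$. By minimality, it does not lie in $I(c)$. So it is the upper or the lower endpoint of $I(c)$, and this defines the two classes.

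Take two singular minimizers in the upper class with $c_1\le c_2$. Since $\partial_cf=0$ at the second,
$$t_2\ge t_1=\sup I(c_1)\ge f(y',c_1,v_2)\ge t_2-C(c_2-c_1)^2 .$$
This is (14). The lower class is symmetric.

*Case (ii).* Let $Q=\partial_v^2f(u_0)$. It is the restriction of $D^2E''(u_0)$ to a subspace of finite codimension, so $p\cdot Q$ has infinite rank for every unit $p\in\mathbb R^k$. By compactness, there is a finite-dimensional subspace $\mathcal F$ on which all these forms have rank at least $k$.

The semialgebraic set
$$\{(p,\xi)\in S^{k-1}\times\mathcal F:\ p\cdot Q(\xi,\cdot)|_{\mathcal F}=0\}$$
has dimension at most $\dim\mathcal F-1$. Hence $Q(\xi_*,\cdot):\mathcal F\to\mathbb R^k$ is onto for some $\xi_*$. After moving $\xi_*$ slightly, we may assume that $e_*=\tfrac12Q(\xi_*,\xi_*)\ne0$.

Let $(y',c,v)$ be a minimizer of corank $k$. Since $\partial_cf$ and $\partial_vf$ vanish there, the map
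$$\xi\mapsto a^{-2}\big[f(y',c-\epsilon a,v+a\xi)-f(y',c,v)\big]$$
is $C^1$-close to $\tfrac12Q(\xi,\xi)$ near $\xi_*$, provided that $a$, $\epsilon$ and the distance to $u_0$ are small. It therefore takes the value $e_*$. So there are fixed $\epsilon,a_0>0$ such that the endpoint $(y',y'')$ of every such minimizer satisfies
$$V(y',y''+a^2e_*)\le V(y',y'')-\epsilon a\qquad(0<a\le a_0).$$
After shrinking the neighbourhood of $u_0$, this gives (14) on all lines parallel to $(0,e_*)$. ∎

### G. Proof of Theorem 2

Put $W_i=[Y_i,X]$ and $S_{ij}=[Y_i,W_j]=S_{ji}$, and let $\pi:M\to G$ be the projection. For the Lagrangian (5), $\pi_*X=g\,\mathbb I^{-1}\mu$ and the momentum component of $X$ is quadratic in $\mu$. Hence $S_{ij}$ is vertical and depends only on $g$. The distribution $D=\operatorname{span}(Y_i,W_i)$ has rank $2m$, and $\mathcal Y=\pi_*D$ depends only on $g$.

Let $p\cdot dE(u)=0$, and let $p(t)$ solve the adjoint equation with $p(T)=p$. Then $p(t)\cdot Y_i\equiv0$. For any vector field $F$,
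$$\frac d{dt}\,p(t)\cdot F=p(t)\cdot\Big[X+\sum_iu_iY_i,\,F\Big]. \tag{15}$$
Taking $F=Y_j$ shows that $p(t)$ annihilates $D$.

*Singular minimizers under (a).* The corank is at most two. By Lemma 3(i), it remains to treat corank two. In that case the covectors $p(t)$ fill the annihilator of $D$, and (15) gives
$$[X,W_j]+\sum_iu_iS_{ij}\in D\qquad\text{for almost every }t. \tag{16}$$
Projecting to $G$, we see that the endpoint lies in the closed analytic set where $\pi_*[X,W_j]\in\mathcal Y$ for all $j$. If this set is proper, it is null.

If it is all of $M$, differentiate along $Y_i$ and use
$$[Y_i,[X,W_j]]=[W_i,W_j]+[X,S_{ij}].$$
Symmetrizing in $i,j$ gives $\pi_*[X,S_{ij}]\in\mathcal Y$. Since $\pi_*[X,S_{ij}]=-g\,\mathbb I^{-1}S_{ij}$, it follows that $S_{ij}\in\operatorname{span}(Y_1,\dots,Y_m)$.

By (16), the endpoint then lies in the analytic set where $[X,W_j]\in D$ for all $j$. If this set is proper, it is null. If it is all of $M$, then $D$ is invariant under $X$ and the $Y_i$, so it contains every bracket. In that case the whole reachable set is null, as shown in Part B.

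*Singular minimizers under (b).* The spanning condition holds outside a proper analytic subset, so we may assume that it holds at $E(u)$. Let $p\ne0$ annihilate the image of $dE(u)$, and put $a_{ij}(t)=p(t)\cdot S_{ij}$.

Suppose that all $a_{ij}$ vanish identically. Then, for $t$ near $T$, $p(t)$ annihilates every vertical field $\partial/\partial\mu_l$. By (15), it also annihilates every $[X,\partial/\partial\mu_l]$. Together these fields span $TM$, which contradicts $p\neq0$.

Now take variations $\delta u=\dot w$ with $w\in H^1_0(0,T)$. Differentiating the equation $\dot\zeta=X^{A(t)}(\zeta)$ of Part E twice gives
$$p\cdot D^2E(u)(\dot w,\dot w)=\int_0^T\sum_{i,j}a_{ij}\,w_iw_j\,dt+\mathcal C(w,w).$$
Every term of $\mathcal C$ contains the first variation $\delta\zeta$, and $w\mapsto\delta\zeta$ is compact from $L^2$ to $C^0$. So $\mathcal C$ is a compact form on $L^2$. Multiplication by a nonzero continuous symmetric matrix function is not compact. The sum therefore has infinite rank on $L^2$, and hence on its dense subspace $H_0^1$. Lemma 3(ii) applies.

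*Remaining assertions.* Let $y$ be reachable and have no singular minimizer. By (F), its set of minimizers is compact. So $E$ is uniformly a submersion on a neighbourhood of that set, and $V$ is upper semicontinuous at $y$. By (F) again, the minimizers for nearby targets lie in this neighbourhood. The inverse function theorem then shows that $V$ is Lipschitz near $y$.

It follows that $V^-_\sigma(y)\ge V(y)-C\sigma$. Together with (8) and (13), this gives $|V_h(y)-V(y)|=O(h)$.

By Rademacher's theorem, $V$ is differentiable at almost every such $y$. We have $J\ge V\circ E$, with equality at minimizers, so every minimizer satisfies $dJ=dV(y)\cdot dE$. It is therefore the normal control with terminal covector $dV(y)$, which is unique and smooth.

Finally, the second variation of $J-dV(y)\cdot E$ on $\ker dE$ is nonnegative, and it is the identity plus a compact form. If it is not coercive, it has a nonzero null vector. Linearizing the multiplier equations along that vector gives a nontrivial Jacobi field whose state component vanishes at $0$ and $T$. Then $y$ is a critical value of $\operatorname{Exp}$, and such values form a null set. ∎
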